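\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathsf{A}}

\title{A Sharp Threshold for Predictor-Based Cooperative Output Regulation under Heavy-Tailed Renewal Blackouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cooperative output regulation algorithm of Abdessameud and Tayebi when communication blackouts are random and unbounded. We keep their assumptions on the agents, the graph and the exosystem, whose spectrum is purely imaginary. Delivered packets have bounded delays, and the deliveries on different links form independent renewal processes. A link has index $\alpha\in(0,1)$ if its gaps have a power tail with exponent $\alpha$, and index $1$ if they have finite mean. Let $\delta$ be the largest sum of $1-\alpha$ over the links of a strongly connected component. If $\delta\le1$, regulation is achieved almost surely for all such exosystems and all weights. The worst-case estimation error is $\exp(-t^{1-\delta+o(1)})$ for $\delta<1$ and $\exp(-(\ln t)^{2+o(1)})$ for $\delta=1$. If $\delta>1$, this error is unbounded once the Jordan blocks of the exosystem exceed a nonrandom critical size, and for some weights a ramp suffices. We compute the critical size for strongly connected followers with two heavy-tailed links and otherwise bounded gaps. An example shows that adding one perfect link can destroy regulation.
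\end{abstract}

\section{Introduction}

Many coordination tasks for heterogeneous agents, including leader-following consensus and cooperative disturbance rejection, are instances of cooperative output regulation \cite{SH}. The usual solution combines a local regulator with a distributed observer, in which each agent averages the estimates of its neighbors.

We consider agents of the form
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i+E_i\upsilon,\qquad y_i=C_ix_i+D_iu_i+F_i\upsilon,\qquad i\in\mathcal N,
\end{equation}
with state $x_i$, input $u_i$ and measured output $y_i$. References and disturbances are generated by
\begin{equation}\label{exo}
\dot\upsilon=S\upsilon .
\end{equation}
Only some agents, the leaders, can reconstruct $\upsilon$ from their measurements.

Abdessameud and Tayebi \cite{AT} solved this problem with intermittent, delayed and asynchronous communication. Each follower holds the latest packet from every neighbor, propagates it to the present through \eqref{exo}, and averages these predictions. Their theorem allows any $S$ with imaginary spectrum, Jordan blocks included, and any positive weights. It requires only that blackouts have some finite bound $h^*$. Random losses, however, typically give $h^*=\infty$ although every link keeps coming back. Even the mean may be a poor description of a blackout: inter-contact times of mobile devices follow power laws with exponent below one over a wide range of scales \cite{Ch}. We therefore ask how heavy the blackouts can be before this algorithm fails.

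Existing results on long blackouts do not answer this question. The denial-of-service model of \cite{DT} reserves a positive fraction of time for communication. The freshness-index observer of \cite{MRBS} is analyzed for blackouts that grow at most linearly in time. For averaging schemes, the theory of total asynchronism \cite{BT} gives convergence without a rate, whereas a Jordan block requires a rate faster than a given power of $t$. Such rates are obtained in \cite{FCJ,FJ,WMFJ} when the age of the information stays below a fixed fraction of the elapsed time. The infinite-mean links considered here almost surely violate each of these quantitative conditions.

On the probabilistic side, it is classical that independent renewal processes with regular power tails meet infinitely often when the sum of $1-\alpha$ over the processes is at most one; see \cite{AB} for two processes. The closest work is that of Fontes, Gomes and Sanchis \cite{FGS} on a contact process with heavy-tailed cures. For a common index $\alpha\in(1/2,1)$, they prove survival on more than $1/(1-\alpha)$ sites, and they study extinction through successive intervals in which all sites renew. Regulation depends on the number of such intervals, of all lengths, up to time $t$. These works do not determine that number.

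The main contribution of this paper is an exact threshold for the algorithm of \cite{AT}, for bounded transmission delays and independent renewal blackouts with finite means or power tails. The observer converges almost surely for every exosystem allowed in \cite{AT} if and only if
\[
\sum_{\text{links }\ell\text{ inside }\cC}(1-\alpha_\ell)\le1\qquad\text{for every strongly connected component }\cC .
\]
Thus links that deliver a vanishing fraction of their packets can be tolerated. On the other hand, all links of a component draw on one budget, so redundant links can be harmful. We give matching upper and lower convergence exponents up to and including the threshold. Beyond it, we prove that there is a critical Jordan block size, and compute it for a class of networks with two heavy-tailed links. These results concern the averaging algorithm; Remark~\ref{rem:relay} explains why relaying the freshest leader sample has no such threshold.

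\section{Problem Formulation}

\subsection{Model Description}

The finite set $\mathcal N$ is divided into leaders $\cL$ and followers $\cF$, both nonempty. A link $\ell=(j,i)\in\cE$, $j\ne i$, carries packets from $j$ to $i$ and has weight $a_{ij}>0$. We put $a_{ij}=0$ for $(j,i)\notin\cE$ and $\kappa_i=\sum_ja_{ij}$. A \emph{component} is a strongly connected component $\cC$ of the graph induced on $\cF$, and $\cE_\cC$ is the set of links with both ends in $\cC$.

The common sampling period is the unit of time. Let $\cR_\ell\subseteq\{0,1,2,\dots\}$ be the set of sending times of the packets that are delivered on $\ell$. Packet $k\in\cR_\ell$ arrives at time $k+\tau_{\ell,k}$. To initialize the receivers we take $0\in\cR_\ell$ and $\tau_{\ell,0}=0$. The packet held at time $t$ on $\ell=(j,i)$ has time stamp
\[
\sigma_\ell(t)=\sigma_{ij}(t)=\max\{k\in\cR_\ell:\ k+\tau_{\ell,k}\le t\}.
\]

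\subsection{Problem Statement and Assumptions}

Regulation is achieved if, for all initial conditions, the errors
\[
e_i=C_{e_i}x_i+D_{e_i}u_i+F_{e_i}\upsilon,\qquad i\in\mathcal N,
\]
tend to zero. The first three assumptions are those of \cite{AT}.

\begin{assumption}\label{a1}
The matrices $\Pi_i,\Gamma_i$ solve $\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i$ and $0=C_{e_i}\Pi_i+D_{e_i}\Gamma_i+F_{e_i}$. The gains $K_i,L_{1i},L_{2i}$ make the following matrices Hurwitz:
\[
A_i+B_iK_i\ \ (i\in\mathcal N),\quad A_i+L_{1i}C_i\ \ (i\in\cF),\quad
\begin{bmatrix}A_i+L_{1i}C_i&E_i+L_{1i}F_i\\ L_{2i}C_i&S+L_{2i}F_i\end{bmatrix}\ \ (i\in\cL).
\]
\end{assumption}

\begin{assumption}\label{a2}
The spectrum of $S$ is purely imaginary. We write $d+1$ for the size of its largest Jordan block.
\end{assumption}

\begin{assumption}\label{a3}
No link enters a leader, and every follower is reachable from a leader.
\end{assumption}

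The bound $h^*$ of \cite{AT} is replaced by the following.

\begin{assumption}\label{a4}
The $\tau_{\ell,k}$ are arbitrary nonrandom numbers in $[0,\bar\tau]$, for some integer $\bar\tau$. The sets $\cR_\ell$ are independent, and the gaps between consecutive points of $\cR_\ell$ are independent copies of a variable $\xi_\ell$. For each link, either $\EE\xi_\ell<\infty$, in which case we set $\alpha_\ell=1$, or $\PP(\xi_\ell>k)\sim c_\ell k^{-\alpha_\ell}$ with $c_\ell>0$ and $0<\alpha_\ell<1$.
\end{assumption}

Periodic transmissions and independent losses at a fixed rate below one give $\alpha_\ell=1$. If $\alpha_\ell<1$, then almost surely $\cR_\ell$ has density zero and $\liminf_t\sigma_\ell(t)/t=0$; the latter follows from \eqref{DL} below and the Hewitt--Savage zero-one law. Define
\[
\delta_\cC=\sum_{\ell\in\cE_\cC}(1-\alpha_\ell),\qquad \delta=\max_\cC\delta_\cC .
\]
The letters $c,C$ denote positive nonrandom constants that may change from line to line.

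\section{Distributed Output Regulation under Random Blackouts}

The algorithm of \cite{AT} is
\begin{equation}\label{alg}
\begin{aligned}
u_i&=K_i(\hat x_i-\Pi_i\hat\upsilon_i)+\Gamma_i\hat\upsilon_i,\qquad \hat y_i=C_i\hat x_i+D_iu_i+F_i\hat\upsilon_i,\\
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+E_i\hat\upsilon_i+L_{1i}(\hat y_i-y_i),\\
\dot{\hat\upsilon}_i&=S\hat\upsilon_i+L_{2i}(\hat y_i-y_i),&&i\in\cL,\\
\dot{\hat\upsilon}_i&=S\hat\upsilon_i-\sum_ja_{ij}\big(\hat\upsilon_i-e^{S(t-\sigma_{ij}(t))}\hat\upsilon_j(\sigma_{ij}(t))\big),&&i\in\cF.
\end{aligned}
\end{equation}
Put $\tilde\upsilon_i=\hat\upsilon_i-\upsilon$, $\tilde x_i=\hat x_i-x_i$, $\varepsilon_i=x_i-\Pi_i\upsilon$ and $\tilde u_i=u_i-\Gamma_i\upsilon$. Then
\begin{equation}\label{local}
\begin{aligned}
\dot\varepsilon_i&=A_i\varepsilon_i+B_i\tilde u_i,& \tilde u_i&=K_i(\varepsilon_i+\tilde x_i)+(\Gamma_i-K_i\Pi_i)\tilde\upsilon_i,\\
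e_i&=C_{e_i}\varepsilon_i+D_{e_i}\tilde u_i,\quad& \dot{\tilde x}_i&=(A_i+L_{1i}C_i)\tilde x_i+(E_i+L_{1i}F_i)\tilde\upsilon_i .
\end{aligned}
\end{equation}
All errors of the leaders decay exponentially. For a follower, \eqref{local} is a stable system from $\tilde\upsilon_i$ to $e_i$; let $G_i$ be its transfer matrix. Let $\Phi(t)$ be the supremum of $\max_{i\in\cF}|\tilde\upsilon_i(t)|$ over initial errors $(\tilde x_i(0),\tilde\upsilon_i(0))_{i\in\mathcal N}$ of norm at most one.

A bad estimate is harmless to an agent that does not need it. We say that \emph{the top mode is needed} if some Jordan block of size $d+1$, with eigenvalue $\lambda$ and eigenvector $w_0$, satisfies $G_i(\lambda)w_0\ne0$ for all $i\in\cF$. This means that no follower regulates against $\upsilon=e^{\lambda t}w_0$ with $\hat\upsilon_i\equiv0$. In a pure tracking problem ($E_i=0$, $F_i=0$) it reduces to $F_{e_i}w_0\ne0$.

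\begin{theorem}\label{t1}
Consider \eqref{plant}--\eqref{alg} under Assumptions \ref{a1}--\ref{a4}. There is a nonrandom $\gamma\in(0,\infty]$, depending only on the weighted graph, the gap laws and the delays, with the following properties.
\begin{itemize}
\item[i)] Almost surely, $\limsup_{t\to\infty}\ln\Phi(t)/\ln t=d-\gamma$. If $d<\gamma$, regulation is achieved almost surely. If $d>\gamma$ and the top mode is needed, then almost surely $\max_i|e_i|$ is unbounded for Lebesgue-almost every initial condition.
\item[ii)] $\gamma=\infty$ if and only if $\delta\le1$. Almost surely,
\[
\Phi(t)=\exp\big(-t^{1-\delta+o(1)}\big)\ \text{ if }\delta<1,\qquad
\Phi(t)=\exp\big(-(\ln t)^{2+o(1)}\big)\ \text{ if }\delta=1 .
\]
\item[iii)] If $\delta_\cC>1$, then $\gamma\to0$ when the weights of the links entering $\cC$ from outside tend to zero, the other weights being fixed.
\end{itemize}
\end{theorem}

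In particular, semisimple exosystems ($d=0$) are always regulated. If $d\ge1$ and the top mode is needed, regulation is achieved almost surely for every choice of positive weights if and only if $\delta\le1$.

\begin{proof}
\emph{Step 1: a scalar system.} For a set $\cE'$ of links write
\[
(\op_{\cE'}\chi)_i(t)=-\kappa_i\chi_i(t)+\sum_{j:(j,i)\in\cE'}a_{ij}\chi_j(\sigma_{ij}(t)).
\]
We use the following comparison principle. Suppose that $\cE'$ lies within a set of followers and that $\chi$, indexed by this set, is absolutely continuous. If $\chi\ge0$ on $[0,k]$ for an integer $k$, and $\dot\chi\ge\op_{\cE'}\chi$ almost everywhere on $[k,t]$, then $\chi\ge0$ on $[0,t]$. This follows by induction over unit intervals, since $\sigma_{ij}(t)\le\lfloor t\rfloor$.

The vectors $z_i=e^{-St}\tilde\upsilon_i$ satisfy $\dot z_i=(\op_\cE z)_i$ for $i\in\cF$. For $t\ge1$ the norms $\|e^{\pm St}\|$ lie between $ct^d$ and $Ct^d$. Hence, for some $c_0>0$, initial errors of norm at most one give $|z_j(t)|\le Ce^{-c_0t}$ for $j\in\cL$. Let $\zeta$ and $\bar\zeta$ be the scalar solutions of the same equations with
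\[
\zeta_i(0)=\bar\zeta_i(0)=1\quad(i\in\cF),\qquad \zeta_j\equiv0,\quad\bar\zeta_j(t)=e^{-c_0t}\quad(j\in\cL).
\]
By comparison, $\zeta_i\le\bar\zeta_i$ and $|z_i|\le C\bar\zeta_i$. If the leaders start without error and $\tilde\upsilon_i(0)=w$ for all followers, then $\tilde\upsilon_i(t)=\zeta_i(t)e^{St}w$. Therefore
\begin{equation}\label{sand}
c\,t^d\max_{i\in\cF}\zeta_i(t)\le\Phi(t)\le C\,t^d\max_{i\in\cF}\bar\zeta_i(t),\qquad t\ge1 .
\end{equation}

Let $f_i(t)=\sum_ja_{ij}\zeta_j(\sigma_{ij}(t))$ for $t\ge0$, and $f_i(t)=\kappa_i$ for $t<0$. Then $\zeta_i(t)=\int_0^\infty e^{-\kappa_is}f_i(t-s)\,ds$. Induction over unit intervals shows that $f_i$ and $\zeta_i$ are nonincreasing, and the same argument applies to $\bar\zeta_i$. In particular $\zeta_i\ge f_i/\kappa_i$, and
\begin{equation}\label{harnack}
e^{-\kappa_it}\le\zeta_i(t)\le1,\qquad \zeta_i(t)\ge\frac{a_{ij}}{\kappa_i}\zeta_j(t),\qquad i\in\cF.
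\end{equation}

\emph{Step 2: rounds.} Call a nonempty interval of integers \emph{complete} for $\cE'$ if it meets $\cR_\ell$ for every $\ell\in\cE'$. Put $T_0=0$, and let $T_{r+1}$ be the least integer for which $(T_r,T_{r+1}]$ is complete. These intervals are the \emph{rounds}. Let $N_{\cE'}(t)=\max\{r:T_r\le t\}$ and $N_\cC=N_{\cE_\cC}$. Every complete interval contains some $T_r$. Hence $N_{\cE'}(t)-N_{\cE'}(s)$ is at least the size of any family of disjoint complete intervals in $(s,t]$.

The upper bound is the usual weighted maximum norm argument \cite{BT}. Let $\cE'\subseteq\cE_\cC$, and let the nonincreasing functions $\chi_i$, $i\in\cC$, satisfy $\dot\chi\le\op_{\cE'}\chi$ after time $s$. We claim that
\begin{equation}\label{contr}
\chi_i(t)\le Ce^{-c(N_{\cE'}(t)-N_{\cE'}(s))}\max_{j\in\cC}\chi_j(s)^+,\qquad t\ge s .
\end{equation}
The matrix $[a_{ij}/\kappa_i]_{i,j\in\cC}$ is either a $1\times1$ zero or irreducible. Its row sums are at most one, and one is smaller by Assumption~\ref{a3}. So it has a positive eigenvector $\omega$ with eigenvalue $\rho<1$. Let $M_r=\max_i\chi_i(T_r)^+/\omega_i$, where $T_r\ge s$. After time $T_{r+1}+\bar\tau$, all packets held on $\cE'$ were sent after $T_r$, and so $\dot\chi_i\le-\kappa_i(\chi_i-\rho\omega_iM_r)$. Since $T_{r+\bar\tau+2}\ge T_{r+1}+\bar\tau+1$,
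\[
M_{r+\bar\tau+2}\le\big(\rho+(1-\rho)e^{-\min_{i\in\cC}\kappa_i}\big)M_r .
\]
Iteration gives \eqref{contr}. Now let $g(s)$ be the maximum of $\bar\zeta_j(\sigma_{ij}(s))$ over the links $(j,i)$ entering $\cC$ from outside. Taking $\chi_i=\bar\zeta_i-g(s)$ yields
\begin{equation}\label{upper}
\bar\zeta_i(t)\le g(s)+Ce^{-c(N_\cC(t)-N_\cC(s))},\qquad i\in\cC,\ t\ge s .
\end{equation}

For the lower bound, we show that one silent link stalls its whole component. Consider the random walk that steps from $i$ to $j$ with probability $a_{ij}/\kappa_i$. For $\ell=(j',i')\in\cE_\cC$, let $\phi_i^\ell$ be the probability that the walk started at $i$ makes the step $i'\to j'$ before leaving $\cC$. Strong connectivity gives $\phi^\ell_i>0$, and
\[
\kappa_i\phi_i^\ell=\sum_{j:(j,i)\in\cE_\cC\setminus\{\ell\}}a_{ij}\phi_j^\ell+a_{i'j'}\mathbf 1_{i=i'} .
\]
Thus, for a constant $b\in[0,1]$, the functions $\chi_i=\zeta_i-b\phi_i^\ell$ satisfy
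\begin{equation}\label{frozen}
\dot\chi_i\ge(\op_{\cE_\cC\setminus\{\ell\}}\chi)_i+a_{i'j'}\mathbf 1_{i=i'}\big(\zeta_{j'}(\sigma_\ell(t))-b\big),
\end{equation}
with equality if $\cC=\cF$. By comparison,
\begin{equation}\label{stall}
\zeta_{j'}(\sigma_\ell(s))\ge b\ \text{ for all }s<t\quad\Longrightarrow\quad\zeta_i(t)\ge b\phi_i^\ell\ \text{ for all }i\in\cC .
\end{equation}
Let $\theta_\cC=\min_{i,\ell}\phi_i^\ell$. By minimality of $T_{r+1}$, some link of $\cE_\cC$ has $\sigma_\ell(s)\le T_r$ for all $s<T_{r+1}$. Induction with \eqref{stall} gives $\zeta_i(T_r)\ge\theta_\cC^r$, whence
\begin{equation}\label{lower}
\zeta_i(t)\ge\theta_\cC^{N_\cC(t)+1},\qquad i\in\cC .
\end{equation}
If $\cC=\{i\}$, then $N_\cC(t)=\lfloor t\rfloor$ and \eqref{lower} holds with $\theta_\cC=e^{-\kappa_i}$. It remains to count rounds, which is done in Appendix~\ref{appA}.

\begin{lemma}\label{rounds}
Under Assumption~\ref{a4}, the following hold almost surely, with constants depending only on the gap laws.
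\begin{itemize}
\item[a)] $\sigma_\ell(t)=t^{1-o(1)}$ for every link, and $N_\cC(t)-N_\cC(\sqrt t)\ge c\ln t$ for every component and all large $t$.
\item[b)] If $\delta_\cC<1$, then $N_\cC(t)=t^{1-\delta_\cC+o(1)}$.
\item[c)] If $\delta_\cC=1$, then $N_\cC(t)=(\ln t)^{2+o(1)}$.
\item[d)] If $\delta_\cC>1$, then $N_\cC(t)\le C\ln t$ for all large $t$, and there are only finitely many complete intervals of each length.
\end{itemize}
\end{lemma}

\emph{Step 3: rates.} For $i\in\cF$, let $\delta_i$ be the largest $\delta_\cC$ among the components from which $i$ is reachable, its own included. We claim that, for all large $t$,
\begin{equation}\label{three}
\bar\zeta_i(t)\le
\begin{cases}
\exp(-t^b)&\text{for each }b<1-\delta_i,\text{ if }\delta_i<1,\\
\exp(-(\ln t)^b)&\text{for each }b<2,\text{ if }\delta_i=1,\\
t^{-b}&\text{for some }b>0,\text{ if }\delta_i>1.
\end{cases}
\end{equation}
Use induction along a topological order of the components. Every agent outside the component of $i$ that sends into it is a leader or has $\delta_j\le\delta_i$, so it obeys the bound claimed for $i$. Since $\sigma_\ell(t)=t^{1-o(1)}$, so does $g$. In the three cases, apply \eqref{upper} with $s=t^{1-\epsilon}$, $\ln s=(\ln t)^{1-\epsilon}$ and $s=\sqrt t$, respectively. By Lemma~\ref{rounds}, $N_\cC(t)-N_\cC(s)$ is then at least $t^{1-\delta_i-o(1)}$, $(\ln t)^{2-o(1)}$ and $c\ln t$. As $\epsilon>0$ is arbitrary, \eqref{three} follows.

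Combining \eqref{sand} and \eqref{three} with \eqref{lower}, for a component attaining $\delta$, gives the rates in ii). Define
\[
\gamma=\liminf_{t\to\infty}\frac{-\ln\max_{i\in\cF}\zeta_i(t)}{\ln t}.
\]
By \eqref{three}, $\gamma>0$, and $\gamma=\infty$ if $\delta\le1$. If $\delta_\cC>1$, then \eqref{lower} and Lemma~\ref{rounds} give $\gamma\le C\ln(1/\theta_\cC)$, with $C$ independent of the weights. As the weights entering $\cC$ vanish, the walk tends to an irreducible walk on $\cC$, which crosses every link. Hence $\theta_\cC\to1$. This proves ii) and iii).

To see that $\gamma$ is nonrandom, collect the $k$-th gaps of all links in a vector. These vectors are independent and identically distributed. Permuting finitely many of them changes the functions $\sigma_\ell$ only on a bounded interval. On that interval the two versions of $\zeta$ differ by a bounded factor, by \eqref{harnack}, and comparison extends this to all times. So $\gamma$ is unchanged, and the Hewitt--Savage law applies.

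\emph{Step 4: growth of $\Phi$.} Only $\delta>1$ remains. Let $\mathcal D=\{i\in\cF:\delta_i>1\}$. For $i\in\mathcal D$, \eqref{lower} and \eqref{harnack} give $\zeta_i(t)\ge t^{-C}$ for large $t$. By \eqref{three}, the input $\bar f_i(t)=\sum_{j\notin\mathcal D}a_{ij}\bar\zeta_j(\sigma_{ij}(t))$ decays faster than every power. Therefore
\[
\Psi(t)=1+\int_0^t\max_{i\in\mathcal D}\frac{\bar f_i(s)}{\zeta_i(s)}\,ds
\]
is bounded. Since $\Psi$ is nondecreasing, $\chi_i=\Psi\zeta_i-\bar\zeta_i$ satisfies $\dot\chi\ge\op_{\cE'}\chi$, where $\cE'$ consists of the links within $\mathcal D$. Hence $\bar\zeta_i\le\Psi(\infty)\zeta_i$ on $\mathcal D$. By \eqref{sand} and \eqref{three},
\begin{equation}\label{equiv}
\ln\Phi(t)=d\ln t+\ln\max_{i\in\cF}\zeta_i(t)+O(1),
\end{equation}
which gives the first assertion of i).

\emph{Step 5: regulated errors.} If $d<\gamma$, then $\tilde\upsilon_i\to0$, and $e_i\to0$ by \eqref{local}. Suppose that $d>\gamma$ and that the top mode is needed. Extend $w_0$ to a Jordan chain $w_0,\dots,w_d$. Allowing complex initial conditions for the moment, take the solution
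\[
\tilde\upsilon_i(t)=\zeta_i(t)e^{St}w_d=\zeta_i(t)e^{\lambda t}\sum_{k=0}^d\frac{t^k}{k!}w_{d-k}.
\]
There are a follower $i$, a number $b<d$ and times $t_n\to\infty$ with $\zeta_i(t_n)\ge t_n^{-b}$. Put $I_k=\int_0^\infty\zeta_i(t)e^{-t/t_n}t^k\,dt/k!$. Monotonicity gives $I_d\ge ct_n^{d+1-b}$, so $I_d/t_n\to\infty$. Splitting the integrals at a large fixed time shows that $I_k=o(I_d)$ for $k<d$. Since \eqref{local} is stable, the Laplace transform of $e_i$ at $\lambda+1/t_n$ equals $I_d(G_i(\lambda)w_0+o(1))$. If $e_i$ were bounded, it would be $O(t_n)$. Thus the real or the imaginary part of this solution has an unbounded regulated error. The initial conditions giving bounded errors therefore form a proper subspace, which has measure zero.
\end{proof}

With two heavy-tailed links the critical exponent has a closed form, in terms of the probabilities $\phi_i^\ell$ of Step 2.

\begin{theorem}\label{t2}
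Let Assumptions \ref{a1}--\ref{a4} hold, and let the followers form one component. Suppose that two distinct links $\ell_1,\ell_2\in\cE_\cF$, with senders $j_1,j_2$, satisfy $\alpha_{\ell_1}+\alpha_{\ell_2}<1$, and that all other links of $\cE_\cF$ have bounded gaps. Then
\begin{equation}\label{formula}
\gamma=\frac{-\ln\big(\phi^{\ell_2}_{j_1}\phi^{\ell_1}_{j_2}\big)}{\pi\,(\cot\pi\alpha_{\ell_1}+\cot\pi\alpha_{\ell_2})},
\end{equation}
and $\Phi(t)=t^{d-\gamma+o(1)}$ almost surely.
\end{theorem}

\begin{proof}
Extend $\ell_k$ and $j_k$ to all $k\ge0$ with period two. Let $V_0=0$, and let $V_{k+1}$ be the first point of $\cR_{\ell_{k+1}}$ after $V_k$. Let $n_k$ be the number of points of $\cR_{\ell_k}$ in $[V_k,V_{k+1}]$, and let $V_k'$ be the last of them. Denote the denominator of \eqref{formula} by $\mu$; it is positive. The next lemma is proved in Appendix~\ref{appB}.

\begin{lemma}\label{alt}
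Under the assumptions of Theorem~\ref{t2}, almost surely $k^{-1}\ln V_k\to\mu/2$ and $n_k\to\infty$.
\end{lemma}

Put $b_k=\zeta_{j_k}(V_k')$, and write $\ell=\ell_{k-1}$. The held value $\zeta_{j_{k-1}}(\sigma_\ell(t))$ is at least $b_{k-1}$ for $t<V_{k+1}$. Hence \eqref{stall} gives $b_k\ge\phi_{j_k}^\ell b_{k-1}$.

For $t\ge s:=V_k+\bar\tau$ the same held value is at most $b_{k-1}$. By the equality case of \eqref{frozen}, the estimate \eqref{contr} applies to $\chi_i=\zeta_i-b_{k-1}\phi_i^\ell$ with $\cE'=\cE_\cF\setminus\{\ell\}$. By \eqref{harnack} and strong connectivity, the ratios $\zeta_i/\zeta_j$ are bounded, so $\chi_i(s)\le Cb_{k-1}$. Let $B$ be an integer bound for the gaps of the links in $\cE_\cF\setminus\{\ell_1,\ell_2\}$. Any $B$ consecutive gaps of $\cR_{\ell_k}$ form a complete interval for $\cE'$. Thus $N_{\cE'}(V_k')-N_{\cE'}(s)\ge n_k/B-C\to\infty$, and
\[
\frac{b_k}{b_{k-1}}=\phi_{j_k}^{\ell_{k-1}}+o(1).
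\]
It follows that $k^{-1}\ln b_k\to\frac12\ln(\phi^{\ell_2}_{j_1}\phi^{\ell_1}_{j_2})$, while $k^{-1}\ln V_k'\to\mu/2$. Since the $\zeta_i$ are monotone and have bounded ratios, $-\ln\zeta_i(t)/\ln t$ converges to the right side of \eqref{formula}. Now use \eqref{equiv}.
\end{proof}

\begin{remark}
Formula \eqref{formula}, like the bound $\gamma\le C\ln(1/\theta_\cC)$, involves the weights only through the ratios $a_{ij}/\kappa_i$. Multiplying all weights by a large coupling gain changes neither.
\end{remark}

\begin{remark}\label{rem:relay}
The failure for $\delta>1$ is caused by averaging stale packets. Suppose instead, in the spirit of the freshness index of \cite{MRBS}, that each follower relays only the most recent leader sample it knows, with the leader's time stamp, and predicts from that sample. Composing the functions $\sigma_\ell$ along a path, Lemma~\ref{rounds}~a) shows that this stamp is $t^{1-o(1)}$. The estimation error is then at most $\exp(-t^{1-o(1)})$ for every $\delta$.
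\end{remark}

\section{A Numerical Example}

We use the graph of the example in \cite{AT}, with $\cF=\{1,2,3,4\}$, $\cL=\{5,6\}$ and the unit-weight links
\[
5\to1,\quad 6\to4,\quad 1\to2,\quad 2\to4,\quad 4\to1,\quad 1\to3,\quad 4\to3 .
\]
The agents are integrators $\dot x_i=u_i$ that measure their states. The matrix $S$ is an upper triangular nilpotent Jordan block of size $d+1$, so the first entry $r$ of $\upsilon$ is a polynomial of degree at most $d$. The leaders also measure $r$, and $e_i=x_i-r$. Gains satisfying Assumption~\ref{a1} exist, and the top mode is needed.

Let $\ell_1=(1,3)$ and $\ell_2=(4,3)$ have index $\alpha<1/2$, and let the other links deliver every packet. Neither $\ell_1$ nor $\ell_2$ lies on a cycle, so $\delta=0$. Almost surely every polynomial is tracked, and $\Phi(t)=\exp(-t^{1+o(1)})$.

Now add a perfect link $3\to2$ of unit weight. The followers become one component, and $\delta=2-2\alpha>1$. For both heavy-tailed links,
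\[
\phi_1=\tfrac12\phi_4,\qquad\phi_4=\tfrac12\phi_2,\qquad\phi_2=\tfrac12(\phi_1+\phi_3).
\]
The remaining equation is $\phi_3=\frac12(1+\phi_1)$ for $\ell_2$, and $\phi_3=\frac12(1+\phi_4)$ for $\ell_1$. Hence $\phi_1^{\ell_2}=1/13$ and $\phi_4^{\ell_1}=1/6$, and Theorem~\ref{t2} gives
\[
\gamma=\frac{\ln78}{2\pi}\tan\pi\alpha .
\]
Tracking of ramps is now lost below $\alpha\approx0.307$, and tracking of parabolas below $\alpha\approx0.394$. For a ramp and $\alpha=1/5$, the worst-case estimation error grows with exponent $1-\gamma\approx0.496$. This happens although every follower is now connected to a leader by a path of perfect links.

\section{Conclusion}

For bounded delays and independent renewal blackouts with finite means or power tails, the observer of \cite{AT} converges almost surely for all exosystems with imaginary spectrum exactly when $\delta\le1$. Its speed is governed by the number of rounds completed within each strongly connected component. For $\delta>1$, we have not decided the boundary case $d=\gamma$, and we have a formula for $\gamma$ only under the assumptions of Theorem~\ref{t2}.

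\appendix

\section{Proof of Lemma~\ref{rounds}}\label{appA}

\paragraph{One link.}
Drop the subscript $\ell$ and put $\beta=1-\alpha$. Let $0=X_0<X_1<\cdots$ be the points of $\cR$. Write $\nu(k)=\PP(k\in\cR)$, $U(x)=\sum_{k\le x}\nu(k)$, and let $\Omega(x)=\min(\cR\cap(x,\infty))-x$ be the overshoot. Decomposing according to the last point in $[0,x]$ gives $\PP(\Omega(x)>y)=\sum_{k\le x}\nu(k)\PP(\xi>x-k+y)$ for $y\ge0$. Thus, for any renewal set,
\begin{equation}\label{last}
U(x)\PP(\xi>x)\le1,\qquad\PP(\Omega(x)>y)\le U(x)\PP(\xi>y).
\end{equation}
Using also $U(x)\le x+1$ and Markov's inequality when $\alpha=1$, we obtain
\begin{equation}\label{over}
U(x)\le Cx^\alpha,\qquad\PP(\Omega(x')>yx)\le Cy^{-\alpha}\qquad(x\ge1,\ 0\le x'\le x).
\end{equation}

We use three classical facts. First, $\liminf_kk^\beta\nu(k)>0$ for aperiodic gaps. This is the renewal theorem if $\alpha=1$, and is due to Garsia and Lamperti \cite{GL} if $0<\alpha<1$. Dividing each gap by its period, we find an integer $k_0$ such that, for all links,
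\begin{equation}\label{GL}
\nu(k)\ge ck^{-\beta}\quad\text{for }k=k_0,2k_0,\dots;\qquad\text{in particular }U(x)\ge cx^\alpha .
\end{equation}
Second, if $\alpha<1$, Gnedenko's local limit theorem gives $\sup_k\PP(X_j=k)\le Cj^{-1/\alpha}$ \cite[\S8.4]{BGT}. Third, if $\alpha<1$, the Dynkin--Lamperti theorem \cite[\S8.6]{BGT} states that
\begin{equation}\label{DL}
\Omega(x)/x\ \text{ converges in law, as }x\to\infty,\text{ to the density }\ \frac{\sin\pi\alpha}{\pi\,y^{\alpha}(1+y)},\quad y>0 .
\end{equation}

Let $I$ be an interval of $s$ integers, and let $I^+$ be its extension by $s$ integers to the right. Conditioning on the first point in $I$ gives
\begin{equation}\label{hit}
\sum_{k\in I}\nu(k)\le U(s)\,\PP(\cR\cap I\ne\emptyset)\le\sum_{k\in I^+}\nu(k).
\end{equation}
In particular,
\begin{equation}\label{hitlow}
\PP(\cR\cap(x,x+s]\ne\emptyset)\ge c(s/x)^\beta,\qquad k_0\le s\le x .
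\end{equation}

Since we assume nothing about individual gap probabilities, we prove the upper bound in an averaged form. Let $h_s(k)=\PP(\cR\cap[ks,(k+1)s)\ne\emptyset)$. If $\alpha<1$ and $1\le p<(1+\alpha)/\beta$, then
\begin{equation}\label{lp}
\sum_{M\le k<2M}h_s(k)^p\le CM^{1-p\beta}\qquad\text{for all integers }s,M\ge1 .
\end{equation}
To see this, set $x=Ms$, $y_j=jx^{-\alpha}$, and $\psi_j(k)=\PP(ks\le X_j<(k+2)s)$. Take norms over $M\le k<2M$. The local limit bound gives $\|\psi_j\|_\infty\le CM^{-1}y_j^{-1/\alpha}$. Moreover,
\begin{equation}\label{sums}
\PP(X_j\ge x)\le j\,\EE\min(\xi/x,1)\le Cjx^{-\alpha},\qquad \PP(X_j\le3x)\le\PP(\xi\le3x)^j\le e^{-cjx^{-\alpha}},
\end{equation}
so $\|\psi_j\|_1\le2\PP(x\le X_j\le3x)\le Cy_je^{-cy_j}$. By \eqref{GL} and \eqref{hit},
\[
\|h_s\|_p\le Cs^{-\alpha}\sum_{j\ge1}\|\psi_j\|_1^{1/p}\|\psi_j\|_\infty^{1-1/p}
\le Cs^{-\alpha}M^{1/p-1}\sum_{j\ge1}y_j^ae^{-cy_j},
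\]
where $a=1/p-(1-1/p)/\alpha$. The restriction on $p$ means that $a>-1$. The last sum is therefore at most $Cx^\alpha$, which proves \eqref{lp}.

\paragraph{Part a).}
By \eqref{over}, $\PP(\Omega(n)>n^{1+\epsilon})\le Cn^{-\epsilon\alpha}$. The Borel--Cantelli lemma along $n=2^k$ and the bound on the delays give $\sigma_\ell(t)=t^{1-o(1)}$.

Fix a component, and write $N=N_\cC$ and, in this appendix, $\delta=\delta_\cC$. We may assume that $\cE_\cC\neq\emptyset$. Let $Z_0=n=2^k$, and let $Z_{r+1}$ be the least integer for which $(Z_r,Z_{r+1}]$ is complete. For $r\ge1$, reveal each $\cR_\ell$ up to its first point after $Z_{r-1}$. These points determine $Z_r$ and do not exceed it, and the sets restart independently from them. By \eqref{over}, for $0<\epsilon<\min\alpha_\ell$ the conditional mean of $Z_{r+1}^\epsilon$ is at most $CZ_r^\epsilon$. The same bound holds for $r=0$. Hence
\[
\PP(Z_{\lfloor ck\rfloor}>n^{3/2})\le C^{ck}2^{-\epsilon k/2},
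\]
which is summable for small $c$. So $N(n^{3/2})-N(n)\ge\lfloor ck\rfloor$ eventually. Choosing $n/2<\sqrt t\le n$ completes a).

\paragraph{Upper bounds in b) and c).}
If $\delta=0$, use $N(t)\le t$. Otherwise put $p_\ell=\delta/\beta_\ell$ for the links with $\beta_\ell>0$, so that $\sum1/p_\ell=1$. If $\delta\le1$, the sum in \eqref{lp} with $p=p_\ell$ is at most $CM^{1-\delta}$. If $\delta>1$, fix $0<\eta<\min(\delta-1,\min\alpha_\ell)$. Lowering the exponent to $(1+\eta)/\beta_\ell$ shows that this sum is at most $CM^{-\eta}$.

Let $J_{s,k}$ be the indicator that $[ks,(k+2)s)$ is complete. Independence gives $\EE J_{s,k}\le\prod_{\beta_\ell>0}(h_{\ell,s}(k)+h_{\ell,s}(k+1))$. By H\"older's inequality and summation over dyadic blocks, uniformly in $s$,
\begin{equation}\label{J}
\sum_{k\le M}\EE J_{s,k}\le
\begin{cases}CM^{1-\delta},&\delta<1,\\ C\ln2M,&\delta=1,\\ C,&\delta>1,\end{cases}
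\qquad\qquad\sum_{k\ge M}\EE J_{s,k}\le CM^{-\eta}\quad(\delta>1).
\end{equation}
The first estimate remains uniformly valid if each $\cR_\ell$ is translated to the right by an arbitrary integer. Indeed, each hitting probability is then bounded by the sum of three consecutive values of a shift of $h_{\ell,s}$.

A round whose length is in $(s/2,s]$ and whose first point is in $[ks,(k+1)s)$ forces $J_{s,k}=1$. At most two rounds share such a pair $(s,k)$. Therefore
\begin{equation}\label{count}
N(n)\le2\sum_{a\ge0:\ 2^a<2n}\ \sum_{0\le k\le n2^{-a}}J_{2^a,k}.
\end{equation}
For $n\ge2$ this gives $\EE N(n)\le Cn^{1-\delta}$ if $\delta<1$, and $\EE N(n)\le C\ln^2n$ if $\delta=1$, also for translated sets. The upper bounds follow from Markov's inequality, monotonicity of $N$, and the Borel--Cantelli lemma along $n=2^k$ and $n=2^{2^k}$, respectively.

\paragraph{Part d).}
The last assertion follows from $\sum_k\EE J_{s,k}<\infty$. For the first, take $n=2^\Lambda$ in \eqref{count} and put $M=\lceil\Lambda^{1/4}\rceil$. The indicators with $k=0$ add up to at most $\Lambda+1$. By \eqref{J}, those with $k\ge M$ add up to more than $\Lambda$ with probability at most $CM^{-\eta}$.

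For the rest, set $Y_a=\sum_{1\le k<M}J_{2^a,k}$. Let $\cH_a$ be generated by each $\cR_\ell$ up to its first point in $[2^a,\infty)$. The translated form of \eqref{J} gives $\EE[Y_a\mid\cH_a]\le C$. Also, $Y_a\le M$ and $Y_a$ is $\cH_{a+M}$-measurable. Thus the variables $Y_a-\EE[Y_a\mid\cH_a]$ are bounded by $M$, and are orthogonal when their indices differ by at least $M$. Their sum over $a\le\Lambda$ has second moment at most $C\Lambda M^3$, so it exceeds $\Lambda$ with probability at most $C\Lambda^{-1/4}$. Altogether $\PP(N(2^\Lambda)>C\Lambda)\le C\Lambda^{-\eta/4}$. The Borel--Cantelli lemma along $\Lambda=2^k$ proves d).

\paragraph{Lower bounds in b) and c).}
The intersection $\cR_*=\bigcap_{\ell\in\cE_\cC}\cR_\ell$ is a renewal set with mass function $\prod_\ell\nu_\ell$. By \eqref{GL}, its renewal function $U_*(n)$ is at least $cn^{1-\delta}$ if $\delta<1$, and at least $c\ln n$ if $\delta=1$. By \eqref{last}, its gap satisfies $\PP(\xi_*>n)\le1/U_*(n)$.

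Let $\delta<1$ and $0<b<1-\delta$. Then $\EE\xi_*^b<\infty$. Subadditivity of $x^b$ and the strong law show that the $j$-th point of $\cR_*$ is $O(j^{1/b})$. Each point of $\cR_*$ is itself a complete interval, and b) follows.

Let $\delta=1$. Choose a link with index $\alpha<1$; the numbers $\beta_\ell$ of the other links add up to $\alpha$. The intervals $(X_j,X_{j+1}]$ of the chosen link are disjoint, and each is complete if all other links meet it. By \eqref{hitlow}, for large $n$,
\[
\EE N(n)\ge c\sum_{1\le x\le n/2}\nu(x)\,x^{-\alpha}\,\EE[\xi^\alpha;\,k_0\le\xi\le x]\ge c\ln^2n .
\]
Here we used \eqref{GL} and the fact that the truncated moment is asymptotic to a positive multiple of $\ln x$. Next,
\[
N(n)^2\le2\sum_{x=1}^n\mathbf 1\{x\in\{T_1,T_2,\dots\}\}\,\big(N(n)-N(x)+1\big).
\]
Condition on each set up to its first point after $x$. This determines the indicator. When it equals one, $N(n)-N(x)$ counts rounds of independent translated copies of the sets. Hence $\EE N(n)^2\le C\ln^4n$, and the Paley--Zygmund inequality gives
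\begin{equation}\label{PZ}
\PP(N(n)\ge c\ln^2n)\ge c .
\end{equation}

Finally we repeat this trial. Fix $\epsilon\in(0,1)$ and put $n=\lceil\exp(\Lambda^{1-\epsilon})\rceil$ and $m=\lceil\Lambda^{\epsilon/2}\rceil$. Let $Q_0=0$, and let $Q_{j+1}$ be the first point of $\cR_*$ after $Q_j+n$. All sets restart at each $Q_j$. Since $U_*(n)\le C\ln n$ by \eqref{J} with $s=1$, \eqref{last} gives $\PP(Q_1>n+e^\Lambda)\le C\Lambda^{-\epsilon}$. So, for large $\Lambda$, outside an event of probability $C\Lambda^{-\epsilon/2}+(1-c)^m$, we have $Q_m\le e^{2\Lambda}$ and one of the windows $(Q_j,Q_j+n]$, $j<m$, succeeds in the sense of \eqref{PZ}. Then $N(e^{2\Lambda})\ge c\Lambda^{2-2\epsilon}$. The Borel--Cantelli lemma along $\Lambda=2^k$ proves c). \qed

\section{Proof of Lemma~\ref{alt}}\label{appB}

We follow the logarithms of successive overshoots, a device used for oscillating random walks in \cite{RF} and for the contact process in \cite{FGS}. Put $\Delta_k=V_{k+1}-V_k$. Let $\cH_k$ be generated by $\cR_{\ell_k}$ up to $V_k$ and $\cR_{\ell_{k+1}}$ up to $V_{k+1}$. Given $\cH_k$, the set $\cR_{\ell_k}$ restarts at $V_k$, so $\Delta_{k+1}$ has the law of its overshoot $\Omega(\Delta_k)$. The interval $[V_k,V_{k+1}+B]$ is complete for $\cE_\cF$, and $\delta_\cF>1$. Hence $\Delta_k\to\infty$ almost surely, by Lemma~\ref{rounds}~d).

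For either link, \eqref{lp} with $1/\beta<p<(1+\alpha)/\beta$ gives $h_s(k)\le Ck^{-c}$. Taking $s=\lceil x/y\rceil$ yields $\PP(\Omega(x)\le x/y)\le Cy^{-c}$ for integers $x\ge1$ and $1\le y\le x$. For $y>x$ this probability is zero. Together with \eqref{over}, this shows that $\ln(\Omega(x)/x)$ has exponential tails, uniformly in $x$.

The density in \eqref{DL} has $b$-th moment $\sin\pi\alpha/\sin\pi(\alpha-b)$ for small $|b|$. Differentiating at $b=0$ and using uniform integrability, we get $\EE\ln(\Omega(x)/x)\to\pi\cot\pi\alpha$. Thus $\ln(\Delta_{k+1}/\Delta_k)$ has bounded conditional variance and conditional mean $\pi\cot\pi\alpha_{\ell_k}+o(1)$. The strong law for martingales gives $k^{-1}\ln\Delta_k\to\mu/2$. Since $\mu>0$, also $k^{-1}\ln V_k\to\mu/2$.

By \eqref{sums}, $\PP(n_k\le k\mid\cH_k)\le Ck\Delta_k^{-\alpha_{\ell_k}}$, which is almost surely summable. As $n_k$ is $\cH_{k+1}$-measurable, the conditional Borel--Cantelli lemma gives $n_k\to\infty$. \qed

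\end{document}
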